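# Two Extra Ones Can Make the LCP of a Mean Payoff Game PPAD-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Björklund, Svensson, and Vorobyov encode a *Mean Payoff Game* (MPG) as a *Linear Complementarity Problem*, LCP$(A,q)$:

$$\text{find } z\ge 0 \text{ such that } Az+q\ge 0 \text{ and } z^T(Az+q)=0. \tag{1}$$

They solve these instances in pseudopolynomial and in randomized subexponential time. We determine how many entries of $A$ must change before the problem, with weights in binary, can become hard. If entries only increase, a solution always exists. Finding one reduces to MPGs when the increase has rank one, but is PPAD-complete when two zeros become ones. When one zero becomes $-1$, solvability is NP-complete, even if the matrix stays totally unimodular.

Both hardness reductions produce linearly many vertices. Under the randomized exponential time hypotheses for PPAD and for NP, the subexponential bound therefore extends to neither hard case. The pseudopolynomial bound extends to any fixed number of unit changes.

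## 1 Introduction

In a mean payoff game, players Max and Min move a token forever along the edges of a weighted digraph with $n$ vertices. The owner of the current vertex chooses the next edge. Max wants the long-run average weight to be large, and Min wants it small.

Björklund, Svensson, and Vorobyov [4] express the winning regions by an LCP, which they solve in pseudopolynomial time and in expected time $2^{O(\sqrt{n\log n})}$. They ask whether LCP algorithms can exploit the special form of their matrices, and show that having three entries $\pm1$ per row does not prevent NP-hardness [4, Theorem 9.2]. Their hard instances, however, do not come from games and need not have solutions. This leaves room for a large tractable class around the game matrices.

The closest later results are the following.

1. Sumita, Kakimura, and Makino [19] proved NP-hardness of the LCP with two nonzero entries per row.
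2. Fearnley, Jurdziński, and Savani [12] proved exponential lower bounds for two pivoting algorithms on LCPs of games.
3. Recent preprints give polynomial algorithms for MPGs; see Comin [7], who builds on work of OpenAI. Our proofs do not use them.
4. Mehta [15] proved that it is PPAD-hard to find a fixed point of a two-dimensional map given by a circuit over max, addition, and multiplication by constants. She also translated this problem into an LCP.

By Mehta's theorem, two feedback variables cause hardness when the rest of the system can do arbitrary linear arithmetic. A game has no such power: its vertices cannot add two values, negate one, or amplify one.

We show that two feedback entries are nevertheless enough. Let $(A,q)$ be generated by a game, and consider LCP$(A+E,q)$, where $E$ is part of the input.

- If $E\ge0$ has rank at most one, the problem reduces in polynomial time to MPGs with $O(n)$ vertices (Theorem 6.2). This covers arbitrary increases within one row or one column.
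- If $E$ turns two zeros of $A$ into ones, a solution exists, and finding one is PPAD-complete (Theorem 5.2). This is the main result. All minors of these matrices lie in $[-4,4]$.
- If $E$ turns one zero into $-1$, solvability is NP-complete, even when $A+E$ is totally unimodular (Theorem 7.1).

These two hardness results use exponentially large weights, and Proposition 8.2 explains why. The main tool is a ladder of minima and maxima that approximately averages two numbers. Averaging brings the binary digits of two independent values to a common level, where minimum and maximum act as Boolean gates.

**Outline.** Section 2 recalls the game matrices. Section 3 shows how to compute with minima, maxima, and constants, and Section 4 turns such computations into games. Sections 5, 6, and 7 prove the three theorems. Section 8 draws the consequences for the two running time bounds of [4].

## 2 Game Matrices and Their Perturbations

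**Assumption.** As in [4], a game that generates an LCP is bipartite, has outdegrees one or two, has integer weights, and has no zero-weight cycle.

**Notational Conventions.** The vertex set is $V$, and $W$ is the largest absolute weight. As in [4], $M$ is one plus the sum of the $n-1$ largest absolute weights. A vertex $i$ has a *left* successor $j$ and a *right* successor $k$; a single outgoing edge is doubled. We write $x^+=\max(0,x)$, use $\|\cdot\|$ for the maximum norm, and denote the binary input length by $L$.

Put $a_{ij}=M+w_{ij}$ if Max owns $i$, and $a_{ij}=M-w_{ij}$ otherwise. Each vertex has two variables $r_i,r_i'$, and $z=(r,r')$. The corresponding rows of $Az+q$ are

$$l_i=r_i-r_i'+r_k+q_i,\qquad l_i'=r_i'+r_j-r_k+q_i', \tag{2}$$

where $q_i=-a_{ik}$ and $q_i'=a_{ik}-a_{ij}$. This is the system of [4, Lemma 6.1]. (Formula (9) of [4] has a sign misprint. We use the signs that follow from its equations (17) and (18).)

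For an arbitrary vector $q$, define

$$F_q(r)_i=\max(0,\,-q_i-r_k,\,-q_i-q_i'-r_j),\qquad F'_q(r)_i=(r_k-r_j-q_i')^+.$$

The LCP conditions at $i$ say that $r_i'=F'_q(r)_i$ and $r_i=(r_i'-r_k-q_i)^+$. Equivalently,

$$r_i=F_q(r)_i,\qquad r_i'=F'_q(r)_i. \tag{3}$$

Call $v_i=r_i$ the *value* of a Max vertex, and $v_i=M-r_i$ the value of a Min vertex. For the vector $q$ of the game, (3) becomes

$$\begin{aligned}
\text{Max:}\quad v_i&=\max(0,\,w_{ij}+v_j,\,w_{ik}+v_k), & r_i'&=(w_{ij}+v_j-w_{ik}-v_k)^+,\\
\text{Min:}\quad v_i&=\min(M,\,w_{ij}+v_j,\,w_{ik}+v_k), & r_i'&=(w_{ik}+v_k-w_{ij}-v_j)^+.
\end{aligned}\tag{4}$$

An extra one in row $l_i'$ acts as a toll: it makes the left edge of $i$ worse for its owner by the amount of another variable.

**Lemma 2.1** *The matrix $A$ is totally unimodular. If $E$ has $d$ nonzero entries, all $\pm1$, then every minor of $A+E$ has absolute value at most $2^d$.*

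**Proof.** Introduce potentials $p_i=\pm r_i$ and $p_i'=p_k\pm r_i'$, with upper signs for Max vertices, and a root of potential $0$. Then

$$r_i=\pm(p_i-0),\quad r_i'=\pm(p_i'-p_k),\quad l_i-q_i=\pm(p_i-p_i'),\quad l_i'-q_i'=\pm(p_i'-p_j).$$

The pairs of potentials in the first two formulas form a spanning tree. Every row of $A$ is a potential difference, hence the signed incidence vector of a tree path. So $A^T$ is a network matrix, and is totally unimodular [17, §19.3]. Changing an entry by $\pm1$ changes a minor by at most a cofactor, which at most doubles the bound on minors. □

**Lemma 2.2** *For all rational $q$ and $E\ge0$, LCP$(A+E,q)$ has a solution, and finding one is in PPAD.*

**Proof.** Let $Q=\|q\|$. If $\tilde q\ge q$ and $r\in[0,2Q]^V$, then

$$F_{\tilde q}(r)\in[0,2Q]^V,\qquad F'_{\tilde q}(r)\in[0,3Q]^V. \tag{5}$$

Thus $z\mapsto(F_{q+Ez}(r),F'_{q+Ez}(r))$ maps $[0,2Q]^V\times[0,3Q]^V$ continuously into itself. It has a fixed point, which solves the LCP by (3). Finding an exact fixed point of a self-map of a box, given by a circuit over max, addition, and multiplication by rational constants, is in PPAD [10]. □

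## 3 Computing with Minima, Maxima, and Constants

The nodes of a *min-max circuit* are real inputs, the constant $0$, and gates

$$\max(\gamma_1+\alpha_1,\gamma_2+\alpha_2)\quad\text{or}\quad\min(\gamma_1+\alpha_1,\gamma_2+\alpha_2).$$

Here $\gamma_1,\gamma_2$ are earlier nodes and $\alpha_1,\alpha_2$ are rational constants. Every node is 1-Lipschitz in the inputs, in the maximum norm. Multiplying all inputs and constants by a positive number multiplies all nodes by that number.

The *fold* with parameter $\theta$ is the pair of gates

$$(a,b)\mapsto\bigl(\max(a,b)-\theta/2,\ \min(a,b)+\theta/2\bigr).$$

It preserves $a+b$ and replaces $a-b$ by $|a-b|-\theta$. A similar symmetric ladder of Max and Min vertices underlies the lower bounds of [12].

**Lemma 3.1** *A min-max circuit with $O(m)$ gates computes $(a+b)/2$ to within $2^{-8}$ whenever $|a-b|\le2^m$.*

**Proof.** If $|a-b|\le2\theta$ before a fold, then $|a-b|\le\theta$ after it. Fold with $\theta=2^{m-1},2^{m-2},\dots,2^{-7}$ and output either component. □

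For $x\in\mathbb R^2$, let $\langle x\rangle=\{\lfloor x_1\rfloor,\lceil x_1\rceil\}\times\{\lfloor x_2\rfloor,\lceil x_2\rceil\}$. Our Boolean circuits use NOT and binary AND.

**Lemma 3.2** *Let $N=2^m$, and let $f:\{0,\dots,N-1\}^2\to\{\pm1\}$ be given by a Boolean circuit with $s$ gates. In polynomial time one can build a min-max circuit with $O(s+m)$ gates, inputs $x_1,x_2$, and nodes $g,h$, such that for all $x\in[0,N-1]^2$:*

- *if $f=+1$ throughout $\langle x\rangle$, then $g(x)>h(x)$;*
- *if $f=-1$ throughout $\langle x\rangle$, then $g(x)<h(x)$.*

*All constants are multiples of $1/768$ of absolute value at most $N$.*

**Proof.** We build the circuit in three stages. Sampling several nearby points is the device of [8], and taking their median follows [11].

*Stage One: A Common Center.* Put $c=(x_1+x_2)/4$. The number $c+x_1/4$ is the mean of $x_1$ and $x_2/2$, and $c-x_1/4$ is the mean of $0$ and $x_2/2$. In turn, $x_2/2$ is the mean of $0$ and $x_2$. The same holds with the indices exchanged. Six applications of Lemma 3.1 therefore give the four numbers

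$$c\pm x_1/4,\qquad c\pm x_2/4$$

with errors below $2^{-7}$. The rest of the circuit reads only these four numbers. For now we treat them as exact.

*Stage Two: Binary Digits.* A pair $(a,b)$ *encodes* $+1$ if $a\ge c+1/48$ and $b\le c-1/48$. It encodes $-1$ if $(b,a)$ encodes $+1$.

Consider the five samples $(x_1+t/6,\,x_2+t/6)$ for $t=1,\dots,5$. Rounding any of them down gives a point of $\langle x\rangle$. Call a sample *good* if both coordinates are at distance at least $1/12$ from the integers. Each coordinate spoils at most one sample, so at least three are good.

For each sample and each coordinate $\xi=x_\nu+t/6$, define

$$e_0=\xi-N/2,\qquad e_{i+1}=|e_i|-N/2^{i+2}\quad(0\le i\le m-2).$$

Adding constants to $c\pm x_\nu/4$ gives the pair $(c+e_0/4,\,c-e_0/4)$. The fold with $\theta=N/2^{i+3}$ turns the pair for $e_i$ into the pair for $e_{i+1}$. So $O(m)$ gates produce all these pairs.

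Suppose the sample is good. Write the binary digits of $\lfloor\xi\rfloor$, most significant first, as signs $\beta_0,\dots,\beta_{m-1}$, with $+1$ for the digit 1. Let $\tau_i$ be $\xi$ minus the midpoint of the dyadic interval of length $N/2^i$ containing $\xi$. For $i<m$ this midpoint is an integer, so $|\tau_i|\ge1/12$, and $\tau_i$ has sign $\beta_i$.

Since $\tau_{i+1}=\tau_i-\beta_iN/2^{i+2}$, induction gives $e_0=\tau_0$ and $e_{i+1}=\beta_i\tau_{i+1}$. Hence the pair for $e_i$ encodes the sign of $e_i$, and $\beta_i$ is the product of the signs of $e_0,\dots,e_i$.

*Stage Three: Boolean Evaluation.* On encodings, NOT exchanges the two components, and the AND of $(a,b)$ and $(a',b')$ is $(\min(a,a'),\max(b,b'))$. For each sample, use $O(m)$ such gates to recover the digits and $O(s)$ more to evaluate $f$. For a good sample, the resulting pair encodes the value of $f$ at a point of $\langle x\rangle$.

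Let $g$ be the median of the five first components, and $h$ the median of the five second components. A median of five is the maximum of the minima of all triples, so it needs $O(1)$ gates.

If $f=+1$ throughout $\langle x\rangle$, the three good samples force $g-h\ge1/24$. By the Lipschitz property, the errors of Stage One change $g-h$ by less than $1/64$. So $g>h$. The case $f=-1$ is symmetric. The claim about constants can be read off the construction. □

## 4 Representing Circuits as Games

**Lemma 4.1** *Take a min-max circuit with $s$ gates, integer constants, inputs $x_1,\dots,x_d$, and distinguished nodes $g_\nu,h_\nu$ for $1\le\nu\le d$. Let $R\ge1$ be an integer, and let $B$ be $R$ plus the sum of the absolute values of the constants.*

*In polynomial time one can build a game with $O(s+d)$ vertices and $W=O(B)$, and a matrix $E$ that turns $d$ zeros of $A$ into ones, with the following property. Every solution of LCP$(A+E,q)$ yields a point $x\in[0,R]^d$ such that, for all $\nu$,*

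$$g_\nu(x)>h_\nu(x)\ \Rightarrow\ x_\nu=R,\qquad g_\nu(x)<h_\nu(x)\ \Rightarrow\ x_\nu=0. \tag{6}$$

**Proof.** On $[0,R]^d$, every node lies in $[-B,B]$. In a solution, (4) holds at every vertex whose rows are unchanged.

*Stage One: The Constant.* Take a Max vertex $O$ and a Min vertex $O'$, with an edge $O\to O'$ of weight $-2B$ and a return edge of weight $0$. Then $v_{O'}\le v_O=(v_{O'}-2B)^+$, so $v_O=0$. This vertex represents the constant $0$. The heavy edge also ensures $M>2B$.

*Stage Two: The Gates.* Suppose each input $x_\nu\in[0,R]$ is the value of some vertex. Inductively, we give each gate $\gamma$ a vertex of value $\gamma(x)+B\in[0,2B]$.

A *link* from a vertex $i$ to a node $\gamma$ is a path from $i$ to the vertex of $\gamma$ through one or two new vertices of outdegree one. Their number is chosen so that owners alternate. All edges of the link except the first have weight $0$. Truncation at $0$ or $M$ does not affect values in $[0,2B]$, so the new vertices copy the value of the vertex of $\gamma$. By choosing the weight of the first edge $(i,j)$, we can make $w_{ij}+v_j=\gamma(x)+\alpha$ for any prescribed integer $\alpha$. We say that the link *offers* $\gamma+\alpha$.

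A gate $\max(\gamma_1+\alpha_1,\gamma_2+\alpha_2)$ gets a Max vertex with links offering $\gamma_1+\alpha_1+B$ and $\gamma_2+\alpha_2+B$. A minimum gate gets a Min vertex in the same way. By (4), these vertices have the required values.

*Stage Three: The Feedback.* For each $\nu$, add three vertices:

- a Max vertex $X_\nu$, representing $x_\nu$, with a single edge of weight $0$ to $Y_\nu$;
- a Min vertex $Y_\nu$, with a left edge of weight $-1$ to $X_\nu$ and a right edge of weight $R$ to $O$;
- a Max vertex $Z_\nu$, whose left link offers $g_\nu+1$ and whose right link offers $h_\nu$.

The entry of $A$ in row $l'_{Y_\nu}$ and column $r'_{Z_\nu}$ is zero. Change it to one. Every solution then satisfies

$$x_\nu=(v_{Y_\nu})^+,\qquad v_{Y_\nu}=\min\bigl(R,\ x_\nu-1+r'_{Z_\nu}\bigr).$$

In particular $x\in[0,R]^d$. So Stage Two applies, and $r'_{Z_\nu}=(1+g_\nu-h_\nu)^+$.

If $g_\nu>h_\nu$ and $x_\nu<R$, then $v_{Y_\nu}>x_\nu$, which is impossible. If $g_\nu<h_\nu$, then $v_{Y_\nu}<x_\nu$, which forces $x_\nu=0$. This proves (6).

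The only simple cycles are $OO'$ and the $X_\nu Y_\nu$. They are negative, so the game satisfies the Assumption. □

## 5 Two Extra Ones: PPAD-Completeness

We reduce from the PPAD-complete problem END-OF-LINE [16, 8]. An instance consists of Boolean circuits $S,P$ mapping $\{0,\dots,K-1\}$ to itself, where $K$ is a power of two. Its size $s\ge\log_2K$ counts inputs and gates. There is an arc $u\to v$ if $u\ne v$, $S(u)=v$, and $P(v)=u$. Vertex $0$ has an outgoing arc and no incoming arc. The task is to find another vertex whose indegree and outdegree differ.

The next lemma is a variant of the planar constructions of [13, 6], with vertices placed on the diagonal as in [11]. We prove it because we need linear size. A *block* is a set $\{p_1,p_1+1\}\times\{p_2,p_2+1\}$ of four grid points.

**Lemma 5.1** *Let $N=64K$. In polynomial time one can build circuits of size $O(s)$ for functions $f_1,f_2:\{0,\dots,N-1\}^2\to\{\pm1\}$ such that:*

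1. *$f_\nu(p)=+1$ if $p_\nu=0$, and $f_\nu(p)=-1$ if $p_\nu=N-1$;*
2. *any block on which neither function is constant yields, in polynomial time, a solution of END-OF-LINE.*

**Proof.** Divide the square $[0,2K]^2$ into unit cells, named by their lower left corners. For each arc $u\to v$, send one unit of flow from cell $(u,u)$ horizontally to cell $(v,u)$, and then vertically to cell $(v,v)$. Also send half a unit into cell $(0,0)$ through each of its left and bottom sides.

Horizontal flow in row $u$ comes only from the arc leaving $u$. Vertical flow in column $v$ comes only from the arc entering $v$. So the flow through any side has absolute value at most one. Call a cell *balanced* if its net outflow is zero. The unbalanced cells are exactly the cells $(u,u)$ for which $u$ is a solution.

On each closed balanced cell we define a *phase* $\varphi$ with values in $\mathbb R/\mathbb Z$. Label the upper right corner $0$. Label the other corners so that, going counterclockwise, the label increases along each side by the outflow through that side. Interpolate bilinearly and reduce modulo one.

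All corners except the origin receive integer labels. Adjacent cells traverse their common side in opposite directions and have opposite outflows through it. Hence the phases of balanced cells agree wherever the cells meet. Where defined, the phase lies in $[1/2,1]$ on the left side of the large square and in $[0,1/2]$ on its bottom side. It equals $1/2$ at the origin.

Assign a grid point $p$ to the cell $(\lfloor p_1/32\rfloor,\lfloor p_2/32\rfloor)$. Its phase $\varphi_p$ is $\varphi(p/32)$ if this cell is balanced, and $0$ otherwise. Define

$$\begin{aligned}
f_1(p)=+1&\iff p_1=0\ \text{ or }\ \varphi_p\in[3/8,7/8),\\
f_2(p)=+1&\iff p_2=0\ \text{ or }\ \varphi_p\in[1/8,5/8).
\end{aligned}$$

The four flows at a cell are found with $O(1)$ evaluations of $S$ and $P$ and $O(1)$ comparisons. The phase is then given by a table of constant size. So the circuits have size $O(s)$. Cells in the last row and the last column carry no flow and have phase $0$, which proves claim 1.

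For claim 2, consider a block whose four points are assigned to balanced cells. After division by 32, it lies in the closed cell of its lower left point. The partial derivatives of the interpolant are at most one in absolute value, so the four phases lie in a circular interval $I$ of length $1/16$. There are four cases.

- *The block meets neither $p_1=0$ nor $p_2=0$.* A change of $f_1$ requires $3/8\in I$ or $7/8\in I$. A change of $f_2$ requires $1/8\in I$ or $5/8\in I$. These cannot both happen.
- *It meets only $p_1=0$.* Then $I$ meets $[1/2,1]$. If $f_2$ changes, then $5/8\in I$, and $f_1=+1$ on the block.
- *It meets only $p_2=0$.* Then $I$ meets $[0,1/2]$. If $f_1$ changes, then $3/8\in I$, and $f_2=+1$ on the block.
- *It contains the origin.* Then $1/2\in I$, and both functions equal $+1$.

So a block on which both functions change has a point assigned to an unbalanced cell. That cell names a solution. □

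**Theorem 5.2** *The following problem is PPAD-complete: given a game with weights in binary, and a matrix $E$ that turns two zeros of $A$ into ones, find a solution of LCP$(A+E,q)$. An END-OF-LINE instance of size $s$ reduces to a game with $O(s)$ vertices.*

**Proof.** Membership is Lemma 2.2. For hardness, apply Lemma 3.2 to the functions $f_1,f_2$ of Lemma 5.1. This gives a min-max circuit with $O(s)$ gates and nodes $g_1,h_1,g_2,h_2$. Scale it by 768 and apply Lemma 4.1 with $d=2$ and $R=768(N-1)$.

After scaling back, any solution of the LCP gives a point $x\in[0,N-1]^2$ satisfying (6) with $N-1$ in place of $R$.

Suppose $f_\nu=+1$ throughout $\langle x\rangle$. Then $g_\nu>h_\nu$, so $x_\nu=N-1$. But then $f_\nu=-1$ throughout $\langle x\rangle$ by claim 1 of Lemma 5.1, a contradiction. Likewise, $f_\nu=-1$ throughout $\langle x\rangle$ forces $x_\nu=0$ and is impossible.

Hence neither function is constant on $\langle x\rangle$. By claim 2, any block containing $\langle x\rangle$ solves the END-OF-LINE instance. □

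**Remark.** Conditions (6) describe the fixed points of the map $x\mapsto x+g(x)-h(x)$, truncated to the square. So Mehta's two-dimensional fixed point problem [15] stays PPAD-hard when the circuit has only two additions and two subtractions of non-constant quantities, and otherwise uses only min, max, and addition of constants. □

## 6 An Algorithm for Rank One

An increase of rank one introduces a single parameter. This suggests bisection, as for bimatrix games of rank one [1]. The difficulty is that the solution of the game can jump when the parameter creates a zero-weight cycle. We cross the jump by a second bisection, between solutions. It rests on the classical midpoint argument for nonexpansive maps in the maximum norm; see [18].

Let $\pi_{\mathcal B}$ denote coordinatewise projection onto a box $\mathcal B$. An *MPG oracle* decides whether all vertices of a given game have nonnegative mean payoff.

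**Lemma 6.1** *Given rational $q$ and a nonempty bounded rational box $\mathcal B$, a point $r=\pi_{\mathcal B}(F_q(r))$ can be found in polynomial time with an MPG oracle for games with $O(n)$ vertices. If all data are multiples of $1/\Delta$, so is $r$.*

**Proof.** Change the signs of the Min coordinates, writing $p_i=\pm r_i$ as before. Since the game is bipartite, the map becomes a monotone map $G$ into a box. Each coordinate of $G$ is a truncated maximum or minimum of $0$ and two terms of the form $p_j+\text{const}$.

By Tarski's theorem, the system $p\le G(p)$ has a greatest solution, and it is a fixed point. Rounding up to multiples of $1/\Delta$ commutes with $G$, so this solution consists of such multiples. We find each coordinate by binary search, testing feasibility with an added constraint $p_i\ge\theta$.

Write the constants relative to a new variable $p_0$. The system then consists of $O(n)$ inequalities of the form $p_i\le\max_t(p_{j_t}+\alpha_t)$. Associate a game with it: at a variable, Min picks an inequality with that left-hand side; Max then picks a term, receives $\alpha_t$, and moves to $p_{j_t}$. The system has a real solution if and only if all mean payoffs of this game are nonnegative [2]. □

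**Theorem 6.2** *Let $A$ be the matrix of a game with $n$ vertices, let $q$ be any rational vector, and let $E\ge0$ be rational of rank at most one. Then LCP$(A+E,q)$ can be solved in polynomial time with an MPG oracle for games with $O(n)$ vertices.*

**Proof.** Write $E=bc^T$ with rational $b,c\ge0$, and put $Q=\|q\|$. Define

$$z(t,r)=\bigl(r,F'_{q+tb}(r)\bigr),\qquad \psi(t,r)=c^Tz(t,r)-t.$$

By (3), $z(t,r)$ is a solution if $r=F_{q+tb}(r)$ and $\psi(t,r)=0$. The number $C=2(1+\|b\|)(1+\|c\|_1)$ is a Lipschitz constant for $\psi$ in each argument, and for $F_{q+tb}(r)$ in $t$. Let $\delta>0$ be a tolerance, fixed below, and put $\eta=C\delta$.

*Stage One: Bisecting the Parameter.* For $t\ge0$, Lemma 6.1 with $\mathcal B=[0,2Q]^V$ returns a fixed point of $F_{q+tb}$, by (5). At such a point, $\psi\ge0$ for $t=0$, and $\psi\le0$ for $t=3Q\|c\|_1$. Bisection gives parameters with $|t_0-t_1|\le\delta$ and corresponding fixed points $r^0,r^1$ such that $\psi(t_0,r^0)\ge0\ge\psi(t_1,r^1)$.

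Fix $t=t_0$, and abbreviate $F=F_{q+tb}$ and $\psi(r)=\psi(t,r)$. Then

$$\|F(r^0)-r^0\|\le\eta,\quad \|F(r^1)-r^1\|\le\eta,\quad \psi(r^0)\ge0,\quad \psi(r^1)\le\eta. \tag{7}$$

*Stage Two: Bisecting between Solutions.* Let $D=\|r^0-r^1\|$. The points within distance $D/2$ of both $r^0$ and $r^1$ form a nonempty box $\mathcal B$. Compute $r=\pi_{\mathcal B}(F(r))$ by Lemma 6.1.

Since $F$ is 1-Lipschitz, $F(r)$ is within $D/2+\eta$ of both $r^0$ and $r^1$. A number within $\eta$ of two intersecting intervals is within $\eta$ of their intersection. Applying this to each coordinate gives $\|F(r)-r\|\le\eta$.

Replace $r^0$ by $r$ if $\psi(r)\ge0$, and replace $r^1$ by $r$ otherwise. This preserves (7), at least halves $D$, and at most doubles the common denominator of the data. Repeat until $D\le\delta$. Then $0\le\psi(r^0)\le2\eta$.

*Stage Three: Rounding.* Put $\hat z=z(t,r^0)$. The vector $\min(\hat z,A\hat z+q+tb)$ equals $r^0-F(r^0)$ in the unprimed coordinates and zero in the others. Also $E\hat z-tb=\psi(r^0)\,b$. Hence $\hat l=(A+E)\hat z+q$ satisfies

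$$\|\min(\hat z,\hat l)\|\le(1+2\|b\|)\eta.$$

Let $J=\{e:\hat z_e\le\hat l_e\}$. With $l=(A+E)z+q$, solve the linear program

$$\min\ \varepsilon\quad\text{subject to}\quad z_e,l_e\ge-\varepsilon\ \ (\text{all }e),\qquad z_e\le\varepsilon\ \ (e\in J),\qquad l_e\le\varepsilon\ \ (e\notin J).$$

Its optimum lies between $0$ and $(1+2\|b\|)\eta$. Its coefficients come from the input alone, so a nonzero optimum is at least $2^{-\mathrm{poly}(L)}$, uniformly in $J$ [17, Chapter 10]. A tolerance $\delta$ of polynomial bit length therefore forces the optimum to be zero. An optimal $z$ then solves the LCP. □

The expected running time is thus $2^{O(\sqrt{n\log n})}\mathrm{poly}(L)$ with the algorithm of [5]. With the algorithm of [7] it is polynomial.

## 7 One Extra Minus One: NP-Completeness

Decreasing an entry can destroy solvability. A single such change gives a version of [4, Theorem 9.2] for matrices next to the game matrices.

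**Theorem 7.1** *Given a game with weights in binary, and a matrix $E$ that turns one zero of $A$ into $-1$, it is NP-complete to decide whether LCP$(A+E,q)$ has a solution. This holds even if $A+E$ is totally unimodular. Satisfiability of a circuit of size $s$ reduces to a game with $O(s)$ vertices.*

**Proof.** For membership, guess which member of each complementary pair vanishes and solve a linear program.

For hardness, take a circuit with $m\le s$ inputs. Let $f(p_1,p_2)=+1$ exactly when the binary digits of $p_1$ satisfy it. Apply Lemma 3.2, set $x_2=0$, and scale by 768. We obtain continuous functions $g,h$ of one variable $x\in[0,R]$. If the circuit is unsatisfiable, then $g<h$ everywhere. Otherwise $g>h$ somewhere.

Carry out Stages One and Two of Lemma 4.1, and add three vertices:

- a Max vertex $X$, with a single link offering $h-H$;
- a Min vertex $Y$, representing $x$, with an edge of weight $0$ to $X$ and an edge of weight $R$ to $O$;
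- a Min vertex $Z$, with a left link offering $g-H$ and a right edge of weight $0$ to $X$.

No edge enters $Z$, and every simple cycle other than $OO'$ passes through $X$. Choose the integer $H\ge B$ so large that all these cycles are negative. Change the zero in row $l_X$ and column $r_Z'$ to $-1$.

For each $v_X\ge0$, the conditions at the other vertices have a solution. In any such solution, $x=\min(v_X,R)$ and the gates are evaluated correctly. Since $g-H\le0\le v_X$, (4) gives $r'_Z=v_X-(g-H)$. The doubled edge at $X$ gives $l'_X=r'_X$, hence $r'_X=0$. The changed row is therefore

$$l_X=v_X-(h-H)-r'_Z=g(x)-h(x).$$

So the LCP is solvable exactly when some $v_X\ge0$ satisfies $g(x)\ge h(x)$ and $v_X\,(g(x)-h(x))=0$. This is impossible for an unsatisfiable circuit. For a satisfiable one, either $v_X=0$ works, or $g-h$ has a zero in $[0,R]$ by continuity.

Finally, in the potentials of Lemma 2.1, the linear part of the changed row is $p_X-p_X'-r_Z'=p_Z'-p_X'$. This is again a potential difference, so $A+E$ is totally unimodular. □

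## 8 Complexity Issues: Subexponential and Pseudopolynomial Bounds

The exponential time hypothesis excludes time $2^{o(s)}$ for satisfiability of circuits of size $s$ [14]. Its analogue for PPAD [3] excludes, in particular, time $2^{O(s^\alpha)}$ with $\alpha<1$ for END-OF-LINE. Since our reductions have $n=O(s)$, we obtain the following.

**Corollary 8.1** *Under the exponential time hypothesis for PPAD, the problem of Theorem 5.2 has no algorithm with running time $2^{O(n^\alpha)}\mathrm{poly}(L)$ for any $\alpha<1$. Under the exponential time hypothesis, the problem of Theorem 7.1 has none with running time $2^{o(n)}\mathrm{poly}(L)$. The randomized forms of the hypotheses exclude randomized algorithms.* □

For comparison, trying all complementarity patterns takes time $4^n\mathrm{poly}(L)$. The pseudopolynomial bound of [4] is more robust.

**Proposition 8.2** *Let $(A,q)$ be generated by a game, and let $E$ have $d\ge1$ nonzero entries, all $\pm1$. In time $(2^dnW)^{O(d)}$ one can solve LCP$(A+E,q)$ or find that it has no solution.*

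**Proof.** If there is a solution, then some vertex of the polyhedron $\{z\ge0:(A+E)z+q\ge0\}$ is a solution. By Cramer's rule and Lemma 2.1, its coordinates have a common denominator $\Delta\le2^d$ and numerators at most $2^d\|q\|_1$. Here $\|q\|_1=O(n^2W)$.

Let $U$ be the set of at most $d$ game vertices with a changed row. Enumerate $\Delta$ and all candidates for $r_i,r_i'$ with $i\in U$. For each choice, the remaining values must satisfy (4). These equations are monotone in $v$ and keep each remaining $r_i$ in $[0,2\|q\|]$. Iterating them from the smallest values in this range reaches a solution in $O(n\|q\|\Delta)$ rounds.

This solution is unique. Otherwise take two solutions with $\mu=\max_i(v_i-\tilde v_i)>0$, and a vertex $i$ attaining $\mu$. Then $i\notin U$.

- If Max owns $i$, then $v_i>0$. Follow an edge attaining the maximum for $v$.
- If Min owns $i$, then $\tilde v_i<M$. Follow an edge attaining the minimum for $\tilde v$.

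In both cases the successor $j$ also attains $\mu$, and $v_i=w_{ij}+v_j$. Repeating this step produces a zero-weight cycle, contrary to the Assumption.

It remains to compute the other $r_i'$ from (4) and test each candidate. □

Some bound on $d$ is necessary, unless PPAD is solvable in polynomial time.

**Proposition 8.3** *If any number of zeros of $A$ may become ones, then finding a solution is PPAD-complete even for $W=O(n)$.*

**Proof.** We reduce from the PPAD-complete problem PURE-CIRCUIT [9]. Each of its variables takes a value in $\{0,1,\bot\}$ and is an output of exactly one gate. A NOR gate must output $1$ if both inputs are $0$, and $0$ if some input is $1$. A PURIFY gate has one input and two outputs. At least one output must be Boolean, and both must equal the input if the input is Boolean.

Apply Lemma 4.1 with $R=3$ and one input for each variable. Read $x_\nu=0$ as $0$, read $x_\nu=3$ as $1$, and read everything else as $\bot$. For the output of a NOR gate with inputs $a,b$, take $(g,h)=(1,\max(x_a,x_b))$. For the two outputs of a PURIFY gate with input $a$, take $(x_a,1)$ and $(x_a,2)$.

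Conditions (6) imply all gate constraints, because $x_a$ cannot equal both $1$ and $2$. Also $B=O(n)$. Membership is Lemma 2.2. □

## 9 Conclusions

1. Unless PPAD is solvable in polynomial time, no polynomially solvable class of matrices can contain the game matrices and be closed under increasing entries. Rank one is the exact limit for such increases. Our algorithm for rank one calls a game solver many times. Can the slack propagation of [4] be adapted to handle this case directly?

2. For weights in unary, $d$ extra ones can be handled in polynomial time when $d$ is fixed, while unbounded $d$ is PPAD-complete. We do not know whether a running time of the form $f(d)\cdot(nW)^{O(1)}$ is possible.
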